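# On a worst-case optimal fixed-shift acceleration of the normal and skew-Hermitian splitting iteration

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Let $A=N+S_0$, with $N$ normal and positive definite and $S_0$ skew-Hermitian. Bai, Golub and Ng bounded the error reduction in $k$ steps of the normal/skew-Hermitian splitting (NSS) iteration by $\sigma_1^k$, where $1>\sigma_1\ge\cdots\ge\sigma_n$ are the singular values of a Cayley transform of $N$. We give a preconditioned, weighted GMRES method whose residual is reduced by the product $\sigma_1\sigma_2\cdots\sigma_k$, for every $S_0$. A step needs one shifted solve with $S_0$, one solve with the Hermitian part, and an orthogonalization.

With the error measured in the energy norm and the worst case taken over all complex skew-Hermitian $S_0$, the method is exactly optimal among deterministic methods that access $S_0$ through solves with the same shift. This holds for every $N$, every right-hand side and every $k$. Variable shifts and products with $S_0$ can save at most a factor of three over the best fixed shift. If $N$ is the finite difference Laplacian on a $d$-dimensional cube with mesh size $h$, the guaranteed step count for a fixed tolerance falls from order $h^{-1}$ to order $h^{-d/(d+1)}$, which is optimal in the same sense.

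KEY WORDS: non-Hermitian matrix; normal matrix; skew-Hermitian matrix; splitting iteration method; GMRES; lower bound

## 1. INTRODUCTION

We are concerned with the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n \tag{1}$$

in which $A$ is positive definite, meaning that $H=\frac12(A+A^*)$ is Hermitian positive definite. Suppose that a splitting

$$A=N+S_0,\qquad N^*N=NN^*,\quad S_0^*=-S_0 \tag{2}$$

is given. Extending their *Hermitian/skew-Hermitian splitting* (HSS) iteration [1], Bai, Golub and Ng [2] introduced the *normal/skew-Hermitian splitting* (NSS) iteration, which solves with $\alpha I+N$ and $\alpha I+S_0$ in turn. For $\operatorname{Re}\alpha>0$, let

$$\sigma_1(\alpha)\ge\cdots\ge\sigma_n(\alpha)\quad\text{be the numbers}\quad\frac{|\alpha-\lambda|}{|\alpha+\bar\lambda|} \tag{3}$$

where $\lambda$ runs over the eigenvalues of $N$ with multiplicity. The main theorem of [2] states that, for real $\alpha>0$, the NSS iteration has contraction factor at most $\sigma_1(\alpha)<1$, whatever $S_0$ is. The same paper studies a *successive-overrelaxation* (SOR) acceleration under assumptions on the eigenvalues of a block Jacobi matrix.

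This theorem has been extended to non-normal $N$ [3] and to positive semidefinite $S_0$ [4]. Tight contraction factors are known for the related Peaceman–Rachford method [5], and recently for a version with two step sizes [6]. The latter returns the classical factor when the second operator is merely monotone, as a skew-Hermitian matrix is. Better estimates are available when the skew-Hermitian part is controlled, for instance for lopsided and two-parameter iterations [7, 8] and for methods preconditioned by the Hermitian part [9–11].

However, the estimates of the first group are powers of a single number, which one outlying eigenvalue of $N$ can push arbitrarily close to one. Those of the second group need information about $S_0$. Nor does ordinary Krylov acceleration remove the difficulty: we shall see that one sufficiently small eigenvalue can stall GMRES [12] with the NSS preconditioner for $n-1$ steps.

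In this paper we change both the preconditioner and the inner product. Under the hypotheses of [2] alone, the residuals of the resulting *weighted NSS* (WNSS) iteration satisfy

$$\|r^{(k)}\|_{H^{-1}}\le\sigma_1(\alpha)\sigma_2(\alpha)\cdots\sigma_k(\alpha)\,\|r^{(0)}\|_{H^{-1}} \tag{4}$$

Each outlying eigenvalue therefore costs at most one step, however extreme it is. No eigenvector has to be computed.

We also determine how much any deterministic acceleration can achieve when $N$ is known and $S_0$ is an arbitrary complex skew-Hermitian matrix. For solves with a fixed shift we find the exact minimax error in the energy norm, and WNSS attains it. For adaptively chosen shifts off the imaginary axis, mixed with products by $S_0$, we find the required number of these operations up to a factor of three.

The closest earlier estimates of the form (4) are the general GMRES bounds of Moret [13] and Blechta [14, Lemma 4.3], and one step of our proof is a variant of theirs. Applied directly to the NSS preconditioner, Moret's bound gives the factors $\sigma_j/(1-\sigma_j)$, which exceed one when $\sigma_j>\frac12$. Weighting by the Hermitian part is standard [9, 11]. Our final correction step is a hypercircle argument in the manner of Prager and Synge [15], and our lower bounds use the resisting-oracle idea, as in Nemirovsky [16]. Lower bounds with outliers in the matrix–vector product model are given in [17]. To our knowledge, the preconditioner, the bound (4) and the matching lower bounds are new.

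Section 2 defines the method and proves (4). Section 3 contains the lower bounds, and Section 4 treats the choice of $\alpha$. An example is worked out in Section 5, and Section 6 closes with some remarks.

## 2. THE NSS AND THE WNSS ITERATIONS

We write $x_*$ for the solution of (1), $\|\cdot\|$ for the Euclidean norm, and $\|x\|_{H^{\pm1}}=\|H^{\pm1/2}x\|$. The $j$th largest singular value of a matrix $F$ is $s_j(F)$, and $\mathcal K_k(F,v)=\operatorname{span}\{v,Fv,\dots,F^{k-1}v\}$. Exact arithmetic is assumed.

By (2) we have $H=\frac12(N+N^*)$, so $N$, $N^*$ and $H^{\pm1/2}$ commute. The numbers (3) are less than one because

$$|\alpha+\bar\lambda|^2-|\alpha-\lambda|^2=4\operatorname{Re}\alpha\operatorname{Re}\lambda \tag{5}$$

Let us first recall the method of [2].

*The NSS iteration method*: Choose $\alpha>0$ and $x^{(0)}$, and for $k=0,1,\dots$ solve

$$(\alpha I+N)x^{(k+1/2)}=(\alpha I-S_0)x^{(k)}+b$$

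$$(\alpha I+S_0)x^{(k+1)}=(\alpha I-N)x^{(k+1/2)}+b$$

The associated preconditioner is $B_0(\alpha)=\frac1{2\alpha}(\alpha I+N)(\alpha I+S_0)$, and the iteration matrix is $\mathscr M_0(\alpha)=I-B_0(\alpha)^{-1}A$.

**Theorem 2.1** (Bai, Golub and Ng [2, Theorem 2.2 and the discussion after it])
Let $A$ be positive definite with the splitting (2), and let $\alpha>0$. Then $\rho(\mathscr M_0(\alpha))\le\sigma_1(\alpha)$, and the NSS iterates satisfy

$$\|(\alpha I+S_0)(x^{(k)}-x_*)\|\le\sigma_1(\alpha)^k\,\|(\alpha I+S_0)(x^{(0)}-x_*)\|$$

Since $\rho(\mathscr M_0(\alpha))=\sigma_1(\alpha)$ when $S_0=0$, a better bound that holds for all $S_0$ requires a different method. We replace $B_0(\alpha)$ by

$$P(\alpha)=2H(\alpha I+N^*)^{-1}(\alpha I+S_0) \tag{6}$$

For $N=H$ this gives $P(\alpha)^{-1}=\frac12(\alpha I+S_0)^{-1}(I+\alpha H^{-1})$.

*The WNSS iteration method*: Choose $\alpha$ with $\operatorname{Re}\alpha>0$ and $x^{(0)}$, and write $r^{(k)}=b-Ax^{(k)}$. For $k=1,2,\dots$, let $x^{(k)}$ minimize $\|b-Ax\|_{H^{-1}}$ over

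$$x\in x^{(0)}+P(\alpha)^{-1}\mathcal K_k\big(AP(\alpha)^{-1},r^{(0)}\big)$$

On stopping, return $\tilde x^{(k)}=x^{(k)}+\frac12H^{-1}r^{(k)}$.

This is right-preconditioned GMRES in the $H^{-1}$ inner product. To implement it, store the Arnoldi vectors $v_i$ together with $g_i=H^{-1}v_i$. Step $k$ then consists of the following operations.

1. Form $f=\frac12(\alpha I+N^*)g_k$ and solve $(\alpha I+S_0)y_k=f$. Then $y_k=P(\alpha)^{-1}v_k$ and $Ay_k=f+(N-\alpha I)y_k$.
2. Form $v=Ay_k-\sum_{i\le k}(g_i^*Ay_k)v_i$ and solve $Hg=v$.
3. Divide $v$ and $g$ by $(g^*v)^{1/2}$ to obtain $v_{k+1}$ and $g_{k+1}$.

The iterate comes from the usual Hessenberg least-squares problem. The final correction needs no solve, because $H^{-1}r^{(k)}$ is a combination of the $g_i$. If $v=0$, which happens for some $k\le n$, then $x^{(k)}$ and all later iterates equal $x_*$.

Put

$$K(\alpha)=(\alpha I+N^*)^{-1}(\alpha I-N)$$

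This matrix is normal, and its singular values are the numbers (3).

**Theorem 2.2**
Let $A$ be positive definite with the splitting (2), let $\operatorname{Re}\alpha>0$, and let $r^{(0)}\ne0$. Define

$$c=\frac{H^{-1/2}r^{(0)}}{\|r^{(0)}\|_{H^{-1}}},\qquad\tau_j=s_j\big((I-cc^*)K(\alpha)\big) \tag{7}$$

Then, for $1\le k\le n$, the WNSS iterates satisfy

$$\frac{\|r^{(k)}\|_{H^{-1}}}{\|r^{(0)}\|_{H^{-1}}}\le\prod_{j=1}^k\tau_j\le\prod_{j=1}^k\sigma_j(\alpha) \tag{8}$$

Moreover, $\|r^{(k)}\|_{H^{-1}}\le\sigma_1(\alpha)\|r^{(k-1)}\|_{H^{-1}}$, and the error of the returned vector is exactly

$$\|\tilde x^{(k)}-x_*\|_H=\tfrac12\|r^{(k)}\|_{H^{-1}} \tag{9}$$

*Proof*
Define $T$ and $U$ by

$$H^{-1/2}AH^{-1/2}=I+T,\qquad U=(I-T)(I+T)^{-1}=2(I+T)^{-1}-I \tag{10}$$

The matrix $T$ is skew-Hermitian, so $U$ is unitary. Also, $U=H^{-1/2}A^*A^{-1}H^{1/2}$.

Expanding with $A^*=N^*-S_0$ and $N^*N=NN^*$, we find for every complex $\alpha$ that

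$$(\alpha I+N^*)A+(\alpha I-N)A^*=2H(\alpha I+S_0) \tag{11}$$

Hence $P(\alpha)=A+K(\alpha)A^*$. Since $K(\alpha)$ commutes with $H^{-1/2}$, the matrix $G=H^{-1/2}AP(\alpha)^{-1}H^{1/2}$ satisfies

$$G^{-1}-I=K(\alpha)U \tag{12}$$

Thus $S_0$ enters $G^{-1}-I$ only through a unitary factor.

The left-hand side of (8) is the distance $\delta$ from $c$ to the range of $X=[Gc,G^2c,\dots,G^kc]$. We estimate it by a variant of the bound in [13, 14] that retains the projector $I-cc^*$.

If $X$ has rank less than $k$, then $\mathcal K_k(G,c)$ is invariant under the non-singular matrix $G$, and $\delta=0$. Otherwise, write $\operatorname{vol}(Y)=\det(Y^*Y)^{1/2}$ and $E=G^{-1}-I$. The $j$th column of $EX$ is $G^{j-1}c-G^jc$. Therefore $[c,EX]$ equals $[c,X]$ times a triangular matrix with diagonal $(1,-1,\dots,-1)$, and

$$\delta\operatorname{vol}(X)=\operatorname{vol}([c,X])=\operatorname{vol}([c,EX])=\operatorname{vol}\big((I-cc^*)EX\big)$$

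For any $n\times n$ matrix $F$ we have $\operatorname{vol}(FX)\le s_1(F)\cdots s_k(F)\operatorname{vol}(X)$. This follows from a thin factorization $X=QR$ and the inequalities $s_j(FQ)\le s_j(F)$. By (12), $s_j((I-cc^*)E)=\tau_j$, and so $\delta\le\tau_1\cdots\tau_k$. Since $I-cc^*$ is an orthogonal projector, $\tau_j\le\sigma_j(\alpha)$. This proves (8).

One WNSS step started from $x^{(k-1)}$ reduces the residual by the factor $\sigma_1(\alpha)$, by (8). It produces a vector in the affine space over which $x^{(k)}$ is optimal, which gives the one-step estimate.

Finally, (10) yields

$$H^{1/2}(x_*-\tilde x^{(k)})=\big((I+T)^{-1}-\tfrac12I\big)H^{-1/2}r^{(k)}=\tfrac12UH^{-1/2}r^{(k)}$$

and (9) follows. □

The product $\sigma_1(\alpha)\cdots\sigma_k(\alpha)$ depends only on $\alpha$ and the eigenvalues of $N$. It never exceeds $\sigma_1(\alpha)^k$, and it is strictly smaller whenever $\sigma_k(\alpha)<\sigma_1(\alpha)$. If the method is restarted every $m$ steps, then (8) with $k=m$ applies to each cycle.

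Theorems 2.1 and 2.2 measure an error $e$ by $\|(\alpha I+S_0)e\|$ and $\|Ae\|_{H^{-1}}$, respectively. For $\alpha>0$ these norms are equivalent with constants independent of $S_0$. Indeed, $Ae-(\alpha I+S_0)e=(N-\alpha I)e$, and $\|e\|$ is bounded both by $\|(\alpha I+S_0)e\|/\alpha$ and by $\|H^{-1}\|\|Ae\|$.

The next theorem shows that (8) fails for GMRES with the NSS preconditioner.

**Theorem 2.3**
Let $n\ge3$ and $1\le\gamma_2<\cdots<\gamma_n\le4$. If $\gamma_1>0$ is sufficiently small, depending on these data, then $N=H=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ has the following properties.

(a) For every $S_0$ and $b$, the WNSS iteration with $\alpha=2$ satisfies $\|r^{(k)}\|_{H^{-1}}\le3^{1-k}\|r^{(0)}\|_{H^{-1}}$.

(b) For every $\alpha>0$ there are $S_0$ and $b\ne0$ such that $\|b-Ax\|_{H^{-1}}\ge\frac12\|b\|_{H^{-1}}$ for all $x\in\mathcal K_{n-1}(B_0(\alpha)^{-1}A,B_0(\alpha)^{-1}b)$.

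*Proof*
Statement (a) follows from (8), since $\sigma_2(2)\le\frac13$.

For (b), take $S_0$ diagonal. Then $\mathscr M_0(\alpha)=\operatorname{diag}(\mu_j)$ with $\mu_j=\zeta_j(\alpha-\gamma_j)/(\alpha+\gamma_j)$. By the choice of $S_0$, each $\zeta_j$ can be any unimodular number other than $-1$. The residuals in question have the form $\phi(\mathscr M_0(\alpha))b$, where $\deg\phi\le n-1$ and $\phi(1)=1$.

Suppose that the $\mu_j$ are distinct, with Lagrange basis polynomials $l_j$, and put $\Lambda=\sum_j|l_j(1)|$. Choose $b$ with $|b_j|^2=\gamma_j|l_j(1)|$, so that $\|b\|_{H^{-1}}^2=\Lambda$. By the Cauchy–Schwarz inequality,

$$1=\Big|\sum_jl_j(1)\phi(\mu_j)\Big|^2\le\Lambda\,\|\phi(\mathscr M_0(\alpha))b\|_{H^{-1}}^2$$

The relative residual is thus at least $1/\Lambda$, and it suffices to arrange that $\Lambda<2$.

For eigenvalues $\gamma<\gamma'$ and any $\alpha>0$, the larger of the two corresponding numbers (3) is at least $(\sqrt{\gamma'}-\sqrt\gamma)/(\sqrt{\gamma'}+\sqrt\gamma)$. Hence $\sigma_1(\alpha)\to1$ as $\gamma_1\to0$, uniformly in $\alpha$. For the same reason, $\sigma_{n-1}(\alpha)\ge\eta$ for some $\eta>0$ independent of $\alpha$ and of $\gamma_1\le\frac12$.

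Consider the nodes $t_je^{2\pi\imath(j-1)/n}$, where $t$ ranges over the compact set $[\eta,1]^{n-1}\times[0,1]$. They are distinct, so $\Lambda$ is a uniformly continuous function of $t$. It equals one when $t_1=1$. For small $\gamma_1$, the choice $t_j=\sigma_j(\alpha)$ therefore gives $\Lambda<2$ for every $\alpha>0$. After reordering, these nodes are admissible values of the $\mu_j$, except that some $\zeta_j$ may equal $-1$. A small change of phase removes this exception and preserves $\Lambda<2$. □

The product bound also holds for the more general splittings of [3, 4].

**Theorem 2.4**
Let $A=N+S_0$, where $N$ is any positive definite matrix and $S_0+S_0^*$ is positive semidefinite. Run WNSS with $H=\frac12(N+N^*)$ and $\operatorname{Re}\alpha>0$, and put $V=(\bar\alpha I+N)^{-1}(\alpha I-N)$. Then (4) holds for $1\le k\le n$ with $s_j(V)$ in place of $\sigma_j(\alpha)$.

*Proof*
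Define $T$, $U$ and $G$ as before. Now $T+T^*$ is positive semidefinite, so $\|U\|\le1$. Let $F=H^{1/2}(\alpha I+N^*)^{-1}$ and $\hat K=I-2FH^{1/2}$. Substituting $\alpha I+S_0=A+(\alpha I+N^*)-2H$ into (6) gives

$$G^{-1}=2FH^{1/2}+2\hat K(I+T)^{-1}=I+\hat KU$$

Direct multiplication shows that

$$I-\hat K\hat K^*=4(\operatorname{Re}\alpha)FF^*,\qquad I-VV^*=4(\operatorname{Re}\alpha)F^*F$$

Hence $s_j(G^{-1}-I)\le s_j(\hat K)=s_j(V)$, and the volume argument of Theorem 2.2 applies. □

## 3. THE LIMITS OF ACCELERATION

We return to the splitting (2). Fix $N$ and $b\ne0$, and let $S_0$ range over all skew-Hermitian matrices in $\mathbb C^{n\times n}$. A *call* is one of the operations

$$v\mapsto(\beta I+S_0)^{-1}v\quad(\operatorname{Re}\beta\ne0),\qquad v\mapsto S_0v$$

A *$k$-call method* is a deterministic procedure that makes $k$ calls and then outputs a vector $x$. Each call, and the output, may depend in an arbitrary way on $N$, $b$ and the earlier answers. In particular, all computations with $N$ are free. The method has *fixed shift $\alpha$* if every call is a solve with $\alpha I+S_0$.

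A solve with answer $y$ also supplies $S_0y=v-\beta y$. Hence, from a zero initial guess, $k$ steps of any of the following form a $k$-call method with fixed shift: NSS, its SOR acceleration with any relaxation parameters, GMRES right-preconditioned by $B_0(\alpha)$, and WNSS.

By (10), $S_0\mapsto U$ is a bijection from the skew-Hermitian matrices onto the unitary matrices for which $I+U$ is non-singular. With $c=H^{-1/2}b/\|b\|_{H^{-1}}$, the solution is given by

$$H^{1/2}x_*=\tfrac12\|b\|_{H^{-1}}(I+U)c \tag{13}$$

We describe partial knowledge of $U$ by a *record*. This is a pair $(Z,W)$ of $n\times m$ matrices, each with orthonormal columns, such that $Z+W$ has rank $m$. The case $m=0$ is allowed. A matrix $S_0$ is *compatible* with the record if $UZ=W$, or equivalently if $T(Z+W)=Z-W$. We put

$$\delta(Z)=\|(I-ZZ^*)c\|$$

**Lemma 3.1**
Let $(Z,W)$ be a record.

(a) The range of $Z+W$ meets the null space of $Z^*$ only in zero.

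(b) For every $x\in\mathbb C^n$ there is a compatible $S_0$ with $\|x-x_*\|_H\ge\frac12\delta(Z)\|b\|_{H^{-1}}$.

*Proof*
If $WZ^*u=-u$, then $\|Z^*u\|=\|u\|$, so $u=Za$ for some $a$. Then $(Z+W)a=0$, whence $u=0$. Thus $I+WZ^*$ is non-singular. So is $I+Z^*W=Z^*(Z+W)$, which has the same determinant. This proves (a).

Complete $Z$ and $W$ to unitary matrices $[Z,Z_\perp]$ and $[W,W_\perp]$, and set $U_\zeta=WZ^*+\zeta W_\perp Z_\perp^*$. The polynomial $\det(I+U_\zeta)$ does not vanish at $\zeta=0$. We can therefore choose $|\zeta|=1$ so that neither $\zeta$ nor $-\zeta$ is a root. Then $U_\zeta$ and $U_{-\zeta}$ correspond to compatible matrices $S_0$. By (13), the two solutions are at distance $\|Z_\perp^*c\|\|b\|_{H^{-1}}=\delta(Z)\|b\|_{H^{-1}}$ in the $H$-norm. One of them is at least half this distance from $x$. □

A record *settles* a call if all compatible $S_0$ give the same answer. A settled call remains settled when columns are appended to the record.

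To recognize settled solves, let $y=(\beta I+S_0)^{-1}v$ and $\xi=H^{-1/2}Ay$. By (10) and (11),

$$(\beta I+N^*)\xi+(\beta I-N)U\xi=2H^{1/2}v,\qquad y=\tfrac12H^{-1/2}(\xi+U\xi) \tag{14}$$

For $\operatorname{Re}\beta>0$, the first equation reads $(I+K(\beta)U)\xi=p$, where $p=2(\beta I+N^*)^{-1}H^{1/2}v$ does not depend on $S_0$. Its solution is unique because $\|K(\beta)\|<1$. If $p=(Z+K(\beta)W)a$, then every compatible $S_0$ gives $\xi=Za$ and $U\xi=Wa$. Thus the call is settled whenever

$$p\in\operatorname{range}(Z+K(\beta)W) \tag{15}$$

For any $K$ with $\|K\|<1$, the matrix

$$\Pi=I-(Z+KW)(I+Z^*KW)^{-1}Z^*$$

is the projector onto the null space of $Z^*$ along the range of $Z+KW$.

**Lemma 3.2**
Let $(Z,W)$ be a record, let $\|K\|<1$, and suppose that $\Pi p\ne0$. Let $u$ and $w$ be unit vectors with $W^*w=0$. Then there is a complex $t\ne0$ for which $z=\Pi(tp-Kw)$ has the following properties.

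(a) The pair $([Z,z],[W,w])$ is a record, and $p\in\operatorname{range}([Z,z]+K[W,w])$.

(b) If $Z^*u=0$ and $c^*u=0$, then $\delta([Z,z])\ge|u^*\Pi Kw|\,\delta(Z)$.

*Proof*
Put $q=\Pi p$, $f=\Pi Kw$ and $a=(I+Z^*KW)^{-1}Z^*Kw$. Then $K(w-Wa)=f+Za$ and $Z^*f=0$, so

$$\|f\|^2+\|a\|^2<\|w-Wa\|^2=1+\|a\|^2$$

Thus $\|f\|<1$. Every ray from the origin of the complex plane therefore contains a point $t\ne0$ with $\|tq-f\|=1$.

On infinitely many rays we have $\operatorname{Re}\big(t\,(u^*q)\,\overline{u^*f}\big)\le0$. For the corresponding $t$, the unit vector $z=tq-f$ satisfies $|u^*z|\ge|u^*f|$. At most one value of $t$ puts $z+w$ in the range of $Z+W$, since two such values would put $q$ in that range, contrary to Lemma 3.1(a). We choose $t$ so as to avoid this value.

Since $Z^*z=0$, the enlarged pair is a record. Moreover,

$$z+Kw=tp-(I-\Pi)(tp-Kw)$$

and the last term lies in the range of $Z+KW$. This proves (a).

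Under the assumptions of (b), the vector $c_\perp=(I-ZZ^*)c$ is orthogonal to $u$. Hence $|z^*c_\perp|^2\le(1-|u^*z|^2)\delta(Z)^2$, and

$$\delta([Z,z])^2=\delta(Z)^2-|z^*c_\perp|^2\ge|u^*z|^2\delta(Z)^2\ge|u^*f|^2\delta(Z)^2$$

This proves (b). □

When the record has fewer than $n$ columns, the assumption $\Pi p\ne0$ is no restriction in what follows. If $\Pi p=0$, the call is already settled, and we replace $p$ by any vector with $\Pi p\ne0$.

**Theorem 3.1**
Let $N$ be normal and positive definite, $b\ne0$, $\operatorname{Re}\alpha>0$ and $1\le k\le n$. Define $\tau_j$ by (7) with $r^{(0)}=b$. For every $k$-call method with fixed shift $\alpha$, there is a skew-Hermitian $S_0\in\mathbb C^{n\times n}$ for which the output satisfies

$$\|x-x_*\|_H\ge\tfrac12\tau_1\cdots\tau_k\,\|b\|_{H^{-1}} \tag{16}$$

Consequently, the right-hand side of (16) is the exact minimax error of these methods, and WNSS with $x^{(0)}=0$ attains it. Moreover, for $k<n$, the maximum of $\tau_1\cdots\tau_k$ over $b$ is $\sigma_1(\alpha)\cdots\sigma_k(\alpha)$.

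*Proof*
Write $K=K(\alpha)$. To prove (16) we may assume that $\tau_k>0$. For $j=0,\dots,k$ we construct a record $(Z_j,W_j)$ with $j$ columns that settles the first $j$ calls. With it we construct $n\times(k-j)$ matrices $L_j$ and $R_j$ with orthonormal columns such that

$$L_j^*c=0,\qquad L_j^*Z_j=0,\qquad L_j^*KW_j=0,\qquad R_j^*W_j=0 \tag{17}$$

and

$$\delta(Z_j)\,|\det(L_j^*KR_j)|\ge\tau_1\cdots\tau_k \tag{18}$$

An empty determinant equals one.

For $j=0$, take the empty record, and let $L_0$ and $R_0$ contain the leading $k$ left and right singular vectors of $(I-cc^*)K$. Since $\tau_k>0$, we have $L_0^*c=0$, and hence $L_0^*KR_0=\operatorname{diag}(\tau_1,\dots,\tau_k)$.

Suppose that stage $j<k$ has been reached. The first $j$ answers are the same for all compatible $S_0$, so the next call and its vector $p$ are determined. As noted above, we may assume that $\Pi p\ne0$.

Choose a unit vector $u\in\operatorname{range}(L_j)$ such that $L_jL_j^*p$ is a multiple of $u$. By (18), $L_j^*KR_j$ is non-singular. So there is a unit vector $w\in\operatorname{range}(R_j)$ with

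$$L_jL_j^*Kw=\nu u,\qquad\nu>0$$

Let $[u,L_{j+1}]$ and $[w,R_{j+1}]$ be orthonormal bases of the ranges of $L_j$ and $R_j$. Then

$$L_{j+1}^*p=0,\qquad L_{j+1}^*Kw=0 \tag{19}$$

In these bases $L_j^*KR_j$ becomes block triangular, and therefore

$$|\det(L_j^*KR_j)|=\nu\,|\det(L_{j+1}^*KR_{j+1})| \tag{20}$$

Apply Lemma 3.2, and put $Z_{j+1}=[Z_j,z]$ and $W_{j+1}=[W_j,w]$. By (15), the new record settles the call.

The relations (17) give $L_j^*\Pi=L_j^*$. Hence $u^*\Pi Kw=\nu$ and $\delta(Z_{j+1})\ge\nu\delta(Z_j)$. Together with (20), this proves (18) for $j+1$. We also have $L_{j+1}^*z=L_{j+1}^*(tp-Kw)=0$ by (19). Together with $L_{j+1}^*Kw=0$ and $R_{j+1}^*w=0$, this proves (17) for $j+1$.

At stage $k$ we have $\delta(Z_k)\ge\tau_1\cdots\tau_k$, and the output is the same for all compatible $S_0$. Lemma 3.1(b) gives (16). The matching upper bound is (8) combined with (9).

Finally, let $b$ be an eigenvector of $N$ whose eigenvalue yields $\sigma_n(\alpha)$. Then $\tau_j=\sigma_j(\alpha)$ for all $j<n$, which proves the last assertion. □

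Applied to WNSS itself, Theorem 3.1 shows that the first inequality in (8) is an equality for some $S_0$, for every choice of $N$, $\alpha$, $r^{(0)}$ and $k$. It also shows that no choice of SOR parameters improves on the worst-case error of WNSS with the same shift.

We now allow all calls. Define

$$\underline\sigma_m=\min_{\operatorname{Re}\beta>0}\sigma_m(\beta),\qquad 1\le m\le n \tag{21}$$

The minimum exists, because $\sigma_m$ is continuous and tends to one at the imaginary axis and at infinity. Clearly $1>\underline\sigma_1\ge\underline\sigma_2\ge\cdots$.

**Theorem 3.2**
Let $N$ be normal and positive definite, $b\ne0$ and $0\le k<n/2$. For every $k$-call method there is a skew-Hermitian $S_0\in\mathbb C^{n\times n}$ for which the output satisfies

$$\|x-x_*\|_H\ge\tfrac12\,\underline\sigma_2\,\underline\sigma_4\cdots\underline\sigma_{2k}\,\|b\|_{H^{-1}} \tag{22}$$

*Proof*
We start from the empty record. Suppose that a record $(Z,W)$ with at most $j<k$ columns settles the first $j$ calls. By Lemma 3.1(b), it suffices to settle the next call by appending at most one column to each matrix, so that the new value of $\delta$ is at least $\underline\sigma_{2j+2}\,\delta(Z)$. There are three cases.

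*A solve with $\operatorname{Re}\beta>0$.* Let $K=K(\beta)$. The conditions

$$W^*w=0,\qquad Z^*Kw=0,\qquad c^*Kw=0$$

consist of at most $2j+1$ linear equations. They therefore have a unit solution $w$ in the span of the leading $2j+2$ right singular vectors of $K$. For this solution, $\Pi Kw=Kw$ and $\|Kw\|\ge\underline\sigma_{2j+2}$. Lemma 3.2 with $u=Kw/\|Kw\|$ gives the required record. If $Kw=0$, take for $u$ any unit vector orthogonal to $c$ and to the columns of $Z$.

*A solve with $\operatorname{Re}\beta<0$.* By (5), the matrix $K'=(\beta I-N)^{-1}(\beta I+N^*)$ has norm less than one. Equation (14) becomes $(I+K'U^*)U\xi=p'$, where $p'=2(\beta I-N)^{-1}H^{1/2}v$. The call is thus settled once $p'\in\operatorname{range}(W+K'Z)$. Apply Lemma 3.2(a) to the record $(W,Z)$, with $K'$ and $p'$. The new column of $Z$ is now the one that may be prescribed. We take it orthogonal to $c$, so that $\delta$ is unchanged.

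*A product $S_0v$.* Since $S_0=H^{1/2}TH^{1/2}+H-N$, the call is settled if $H^{1/2}v\in\operatorname{range}(Z+W)$. Otherwise, let $y$ be the normalized component of $H^{1/2}v$ orthogonal to that range. Because $2j+2<n$, there is a unit vector $g$ orthogonal to $y$, to $c$, and to the columns of $Z$ and $W$.

Let $T_0$ correspond to some compatible $S_0$. For real $s$, the matrix

$$T_s=T_0+s(gy^*-yg^*)$$

is skew-Hermitian and satisfies $T_s(Z+W)=Z-W$. Let $U_s$ be given by (10). For large $s$, let $z_s$ be the normalization of

$$(I-ZZ^*)(I+T_s)y=(I-ZZ^*)(I+T_0)y+sg$$

Then $([Z,z_s],[W,U_sz_s])$ is a record, because the sum of its two matrices is $(I+U_s)[Z,z_s]$. The range of this sum contains $(I+U_s)(I+T_s)y=2y$, so the call is settled. As $s\to+\infty$, we have $z_s\to g$ and hence $\delta([Z,z_s])\to\delta(Z)$. Since $\underline\sigma_{2j+2}<1$, a sufficiently large $s$ gives the required inequality. □

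## 4. THEORETICAL DETERMINATION OF THE PARAMETER $\alpha$

In [2] the parameter is chosen to make $\sigma_1(\alpha)$ small. For WNSS it is natural to disregard some extreme eigenvalues, and to disregard more of them when more steps are to be taken. This rule comes within a constant factor of every deterministic strategy with variable shifts.

**Theorem 4.1**
Let $N$ be normal and positive definite, let $1\le k<n/2$, and let $\alpha$ minimize $\sigma_{2k}$ over the open right half-plane. For every $b\ne0$ and every skew-Hermitian $S_0$, WNSS with $x^{(0)}=0$ satisfies

$$\|\tilde x^{(3k-1)}-x_*\|_H\le\tfrac12\,\underline\sigma_2\,\underline\sigma_4\cdots\underline\sigma_{2k}\,\|b\|_{H^{-1}}$$

Thus its error after $3k-1$ steps is at most the worst-case error of any $k$-call method.

*Proof*
If $3k-1\ge n$, the error is zero. Otherwise, each of the $k$ factors $\sigma_{2k}(\alpha),\dots,\sigma_{3k-1}(\alpha)$ in (8) is at most $\underline\sigma_{2k}$, and the other factors are less than one. Since $\underline\sigma_{2k}^{\,k}\le\underline\sigma_2\underline\sigma_4\cdots\underline\sigma_{2k}$, the result follows from (9) and (22). □

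For the HSS splitting the rule can be made explicit.

**Corollary 4.1**
Let $N=H$ have eigenvalues $0<\gamma_1\le\cdots\le\gamma_n$, and let $m_1,m_2\ge0$ be integers with $m_1+m_2<n$. Put

$$\alpha=\sqrt{\gamma_{m_1+1}\gamma_{n-m_2}},\qquad\kappa=\frac{\gamma_{n-m_2}}{\gamma_{m_1+1}}$$

Then, for every skew-Hermitian $S_0$ and every $k>m_1+m_2$,

$$\|r^{(k)}\|_{H^{-1}}\le\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-m_1-m_2}\|r^{(0)}\|_{H^{-1}}$$

In particular, $m_1+m_2+\lceil\frac12\sqrt\kappa\ln(1/\varepsilon)\rceil$ steps reduce the residual by the factor $\varepsilon\in(0,1)$.

*Proof*
At most $m_1+m_2$ of the numbers (3) exceed $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and this quantity is at most $e^{-2/\sqrt\kappa}$. Now apply (8). □

For $m_1=m_2=0$ we recover the parameter and the factor of [1]. For spectra like those of elliptic operators, a larger $m_1$ changes the order of the step count.

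**Theorem 4.2**
Let $d\ge1$, $\mu>0$ and $\chi\ge1$, and suppose that the eigenvalues of $N=H$ satisfy

$$\mu j^{2/d}\le\gamma_j\le\chi\mu j^{2/d},\qquad j=1,\dots,n \tag{23}$$

Let $b\ne0$, suppose that $\ell=\ln(1/\varepsilon)$ lies in $[1,n]$, and put $k_\varepsilon=(n\ell^d)^{1/(d+1)}$. Consider the requirement that

$$\|x-x_*\|_H\le\tfrac12\varepsilon\|b\|_{H^{-1}}\quad\text{for every skew-Hermitian }S_0\in\mathbb C^{n\times n} \tag{24}$$

(a) With $m=\lceil k_\varepsilon\rceil$, $\alpha=\sqrt{\gamma_m\gamma_n}$ and $x^{(0)}=0$, WNSS meets (24) in at most $(2+\frac12\sqrt\chi)k_\varepsilon$ steps.

(b) Every $k$-call method that meets (24) has $k\ge\theta k_\varepsilon$, where $\theta=\frac14(4\chi)^{-d/2}$.

*Proof*
We have $1\le k_\varepsilon\le n$ and $\ell(n/k_\varepsilon)^{1/d}=k_\varepsilon$.

For (a), apply Corollary 4.1 with $m_1=m-1$ and $m_2=0$, and use (9). By (23), $\sqrt\kappa\le\sqrt\chi(n/k_\varepsilon)^{1/d}$. The step count is thus at most

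$$k_\varepsilon+\tfrac12\sqrt\chi\,k_\varepsilon+1\le\big(2+\tfrac12\sqrt\chi\big)k_\varepsilon$$

For (b), the case $k=0$ is excluded by (22), and the case $k\ge\theta n$ is immediate. Let $1\le k<\theta n$. Then $4k<n$, and (23) gives

$$t:=\sqrt{\frac{\gamma_{2k}}{\gamma_{n-2k+1}}}\le\sqrt\chi\left(\frac{4k}{n}\right)^{1/d}\le\frac12$$

For $\operatorname{Re}\beta>0$ and $\gamma>0$ we have

$$\frac{|\beta-\gamma|}{|\beta+\gamma|}\ge\frac{\big||\beta|-\gamma\big|}{|\beta|+\gamma}$$

If $|\beta|\ge\sqrt{\gamma_{2k}\gamma_{n-2k+1}}$, the right-hand side is at least $(1-t)/(1+t)$ for the $2k$ smallest eigenvalues. Otherwise, the same holds for the $2k$ largest. Hence

$$\underline\sigma_{2k}\ge\frac{1-t}{1+t}\ge e^{-3t}$$

By (22) and (24), $\varepsilon\ge e^{-3kt}$, so $\ell\le3k\sqrt\chi(4k/n)^{1/d}$. It follows that

$$k_\varepsilon^{d+1}=n\ell^d\le4(3\sqrt\chi)^dk^{d+1}\le(4\sqrt\chi\,k)^{d+1}$$

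Therefore $k\ge k_\varepsilon/(4\sqrt\chi)\ge\theta k_\varepsilon$. □

Under (23) and for large $n$, the bound of Theorem 2.1 with its best parameter requires a number of steps of order $\ell n^{1/d}$. The count $k_\varepsilon$ is this quantity raised to the power $d/(d+1)$.

## 5. AN EXAMPLE

Let $H$ be the $(2d+1)$-point Dirichlet Laplacian on the unit cube, multiplied by $h^2$, where $h=1/(M+1)$ and $n=M^d$. Its eigenvalues are

$$\sum_{\nu=1}^d4\sin^2(i_\nu\pi h/2)\in\big[4h^2\|i\|^2,\ \pi^2h^2\|i\|^2\big],\qquad i\in\{1,\dots,M\}^d$$

Counting multi-indices in cubes shows that the $j$th smallest value of $\|i\|$ lies between $j^{1/d}$ and $2\sqrt d\,j^{1/d}$. Hence (23) holds with $\mu=4h^2$ and $\chi=\pi^2d$. For a fixed tolerance and any skew-Hermitian part, WNSS thus needs $O(h^{-1/2})$, $O(h^{-2/3})$ and $O(h^{-3/4})$ steps for $d=1,2,3$. Theorem 2.1 gives $O(h^{-1})$ in each case.

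The test matrix $A=\operatorname{tridiag}(-1+qh/2,\,2,\,-1-qh/2)$ of [2] belongs to the case $d=1$. Here $\sqrt{\gamma_n/\gamma_m}\le(n+1)/m$. Take $m=\lceil\sqrt{\ell(n+1)/2}\,\rceil$, assumed to be at most $n$. By Corollary 4.1, $2m-1$ steps then reduce the residual by the factor $\varepsilon$. The best bound from Theorem 2.1 reaches $\varepsilon$ after about $\ell(n+1)/\pi$ steps. Table I compares the two counts.

**Table I.** Steps sufficient for a reduction by $\varepsilon=10^{-6}$, each in the norm of its theorem.

| $n$ | HSS (Theorem 2.1) | WNSS (Corollary 4.1) |
|---|---|---|
| 256 | $\approx1.1\times10^3$ | 85 |
| 4096 | $\approx1.8\times10^4$ | 337 |
| 65536 | $\approx2.9\times10^5$ | 1345 |

These entries are evaluations of bounds that hold for every skew-Hermitian part; they are not measured iteration counts. For a particular $q$ the convergence may be much faster, as the spectral radii reported in [2] suggest for HSS.

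## 6. CONCLUDING REMARKS

With the preconditioner (6) and the $H^{-1}$ inner product, the power $\sigma_1(\alpha)^k$ of the NSS theory is replaced by the product $\sigma_1(\alpha)\cdots\sigma_k(\alpha)$, under the same hypotheses. The resulting worst-case error is the smallest possible for deterministic methods with the same fixed shift. With a suitable shift, the number of solves is within a factor of three of the optimum for variable shifts.

The optimality concerns the number of operations with $S_0$, not the total arithmetic. Without restarts, $k$ WNSS steps need $O(nk)$ storage and $O(nk^2)$ operations for orthogonalization. The method also solves with $H$ where NSS solves with $\alpha I+N$. These solves cost about the same when $N$ is diagonalized by a fast transform, or when $N=H$ is factorized, but an inner iteration for $H$ may be more expensive.

Finally, the matrices $S_0$ constructed in Section 3 are in general dense and complex. Our lower bounds do not cover real, sparse or norm-bounded skew-Hermitian parts, nor randomized methods. We leave open the exact minimax error for variable shifts and the analysis of inexact inner solves.
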